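# The Exact Performative Fixed Point of High-Dimensional Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A ridge regressor that is retrained on labels it has influenced feeds its own estimation error back into the data. Cyffers, Mirrokni and Mondelli described this loop in high dimension for two rounds and to first order in the feedback matrix $D$. We remove both restrictions. For sub-Gaussian features in dimension $p$, we give a deterministic equivalent of the risk at every round and at stationarity, with no expansion in $D$. Its error has the optimal order $p^{-1/2}$ and does not accumulate over rounds. For Gaussian features, we show that the pole of the formula is the true threshold between a stationary law and almost sure divergence, up to a window of width $O(1/\log p)$. This width cannot be improved for general $D$. For isotropic features, the formula shows that reinforcing feedback lowers the optimally regularized risk up to a strength proportional to the noise variance, and can raise it beyond that point.

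## 1 Introduction

Predictions often change the outcomes they predict, so the data used to update a model depend on the model being replaced (Perdomo et al., 2020). The simplest update rule is repeated risk minimization (RRM): collect a fresh sample, refit and deploy. When the number of features $p$ is comparable to the sample size $n$, each fit has an estimation error of constant order. This error enters the next labels and creates further error. The iterates form a Markov chain, and the performative fixed point is its stationary law.

Cyffers, Mirrokni and Mondelli (2026), henceforth CMM, studied this chain for ridge regression with labels $y=x^\top(\theta^*+D\theta)+w$. Their main result (Theorem 5.1) approximates the risk of the second iterate within $\delta+O(\|D\|^2)$. The failure probability is $Cpe^{-p\delta^4/C}$ for Gaussian features, and $C\delta^{-7}p^{-1/8}$ for sub-Gaussian features with delocalized $\theta^*,\theta_0$ (their Theorem D.2). The term $O(\|D\|^2)$ does not vanish as $p$ grows. Thus the result does not determine the long-run risk for any fixed nonzero feedback strength.

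In this work we determine that risk and the range of $D$ for which it exists. Our contributions are the following.

1. We give a deterministic equivalent for all rounds and for the stationary law (Theorem 4.2). Throughout the model of CMM, the error is $\delta$ with failure probability $8e^{-p\delta^2/C}$, for sub-Gaussian features and without delocalization. The result extends to $\|D\|>1$, and the order $p^{-1/2}$ is optimal.
2. We locate the threshold at which the stationary law disappears, for every bounded $D$, and compute the rate of divergence above it (Theorem 4.3).
3. We study the optimal penalty for feedback of constant strength (Theorem 4.4). The benefit of reinforcement that CMM found at first order can be reversed by feedback of the order of the noise variance.

## 2 Related work

**Performative learning.** Perdomo et al. (2020) proved that RRM converges when the feedback is weak relative to the curvature of the loss. Hardt (2026) shows that regularization makes population retraining converge under arbitrarily strong feedback, and gives a spectral radius criterion for affine retraining maps. When $p\asymp n$, such a criterion controls only the mean of the iterates, and we find that the variance can diverge first. The closest work is CMM, whose model we adopt.

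**High-dimensional regression and iterated fitting.** The risk of one ridge fit is well understood (Hastie et al., 2022), and Han and Xu (2023) describe the estimator by a Gaussian sequence model. Ildiz et al. (2025) and CMM apply this description twice. Wu, Yang and Sun (2026) iterate it over a finite horizon for self-training with Gaussian features. After the first fit, their model corresponds to $D=I$, $\theta^*=0$ and no label noise. Our recursion (5) is the analogue of theirs, but their updates are contractions with no input, so they face neither a nontrivial stationary law nor an instability. Garg, Bhattacharya and Sur (2025) compute limiting long-run risks when real and synthetic labels are mixed with a scalar weight. They mainly reuse one design, and also treat variants with changing covariates. Here the feedback is a matrix that need not be symmetric, contractive, or commute with the covariance.

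Several of our tools have precedents. The leave-one-out method is classical (Bai and Silverstein, 2010). Lou, Verchand and Pananjady (2024) obtain predictions with square-root fluctuations for a different iteration on fresh samples. Our stability criterion has the form of the renewal criterion for stochastic gradient descent of Paquette et al. (2021). That almost sure and mean-square growth of random matrix products can differ is well known; see Cohen and Newman (1984).

## 3 Preliminaries and problem setup

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|v\|_A^2=v^\top Av$. Fix $M>1$. The constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on $M$. We always assume $p\ge C$.

**Assumption 3.1 (Regression performative model).** After $\theta$ is deployed, $n$ fresh i.i.d. samples are drawn with
$$x=\Sigma^{1/2}z,\qquad y=x^\top(\theta^*+D\theta)+w .$$
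The entries of $z$ are independent and centered, with unit variance and sub-Gaussian norm at most $M$. The noise $w\sim\mathcal N(0,\sigma^2)$ is independent of $z$. The ratio $\kappa=p/n$ and the penalty $\lambda$ lie in $[1/M,M]$, and
$$\sigma,\ \|\Sigma\|,\ \|\Sigma^{-1}\|,\ \|D\|,\ \|\theta^*\|,\ \|\theta_0\|\le M .$$

Conditionally on $\theta^*$, this contains the setting of CMM, whose model has a diagonal $D$ with $\|D\|<1$. Let $X_k\in\mathbb R^{n\times p}$ and $w_k\in\mathbb R^n$ be the design and the noise in round $k$. Put $G_k=(X_k^\top X_k/p+\lambda I)^{-1}$. With the normalization of CMM, ridge RRM is
$$\theta_k=P_k(\theta^*+D\theta_{k-1})+\xi_k,\qquad P_k=I-\lambda G_k,\qquad \xi_k=G_kX_k^\top w_k/p. \tag{1}$$
Given $X_k$, the vector $\xi_k$ is centered Gaussian with covariance $\frac{\sigma^2}{p\lambda}(P_k-P_k^2)$.

The excess risk is $\mathcal R(\theta)=\|\theta-\theta^*\|_\Sigma^2$. We call RRM *stable* if (1) has a unique stationary law and converges to it in distribution from every starting point. In that case $\theta_\infty$ denotes a draw from this law.

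Let $\tau>0$ solve $\kappa^{-1}-\lambda/\tau=p^{-1}\operatorname{Tr}[\Sigma(\Sigma+\tau I)^{-1}]$, and set
$$S=\Sigma(\Sigma+\tau I)^{-1},\qquad H=\Sigma(\Sigma+\tau I)^{-2},\qquad N=n-\operatorname{Tr}S^2 .$$
Then $\kappa\lambda\le\tau\le\kappa(\lambda+M)$, the eigenvalues of $S$ and $H$ lie in $[c,C]$, and $\|S\|\le1-c$. Moreover,
$$S-S^2=\tau H,\qquad N=p\lambda/\tau+\tau\operatorname{Tr}H\asymp p. \tag{2}$$

## 4 Analysis in the proportional setting

**Deterministic equivalent of the performative fixed point.** Define
$$T=SD,\qquad B=D^\top HD,\qquad B_j=(T^j)^\top BT^j,$$
$$\gamma_j=\frac{\tau^2}{N}\operatorname{Tr}[HB_j],\qquad \Gamma=\sum_{j\ge0}\gamma_j\in[0,\infty]. \tag{3}$$
One unit of sampling variance directly creates $\gamma_j$ new units $j+1$ rounds later. The associated growth factor $\varrho$ is the positive solution of $\sum_j\gamma_j\varrho^{-j-1}=1$, with $\varrho=0$ if $D=0$. For symmetric $A$, let
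$$\Phi(A)=SAS+\frac{\tau^2}{N}\operatorname{Tr}[AH]\,H,\qquad \mathcal LA=D^\top\Phi(A)D,\qquad \Lambda=\sum_{j\ge0}\|\mathcal L^jI\|^{1/2}. \tag{4}$$
The number $\Lambda\ge1$ measures the memory of the loop, and it enters only the error bounds. The next lemma is proved in Appendix A.

**Lemma 4.1.** *The number $\varrho$ is well defined, and the conditions $\Gamma<1$, $\varrho<1$ and $\Lambda<\infty$ are equivalent. If $\|D\|\le1$, then $\Lambda\le C$. If $D$ is symmetric and $\varrho<1$, then $\Lambda\le C(1-\varrho)^{-3/2}$.*

Starting from $m_0=\theta_0$ and $\Omega_0=0$, define
$$m_k=S(\theta^*+Dm_{k-1}),\qquad \Omega_k=T\Omega_{k-1}T^\top+\frac{\sigma^2+\tau^2\|m_k\|_{\Sigma^{-1}}^2+\tau^2\operatorname{Tr}[B\Omega_{k-1}]}{N}\,H, \tag{5}$$
and let $\mathcal R_{\rm eq}^{(k)}=\|m_k-\theta^*\|_\Sigma^2+\operatorname{Tr}[\Sigma\Omega_k]$. Our main result is proved in Appendix B.

**Theorem 4.2 (Excess risk – all rounds).** *Let Assumption 3.1 hold and let $\Gamma<1$.*

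*(i) For every $k\ge1$ and $\delta\in(0,1]$,*
$$\Pr\Big(\big|\mathcal R(\theta_k)-\mathcal R_{\rm eq}^{(k)}\big|>\delta\Big)\le8\exp\Big(-\frac{p\delta^2}{C\Lambda^{12}}\Big).$$

*(ii) We have $|\mathcal R_{\rm eq}^{(k)}-\mathcal R_{\rm eq}^{(\infty)}|\le C\Lambda^7e^{-k/(2\Lambda^2)}$, where*
$$\mathcal R_{\rm eq}^{(\infty)}=\|m-\theta^*\|_\Sigma^2+\frac{\operatorname{Tr}[\Sigma W]}{N(1-\Gamma)}\Big(\sigma^2+\tau^2\|m\|_{\Sigma^{-1}}^2\Big), \tag{6}$$
$$m=(I+\tau\Sigma^{-1}-D)^{-1}\theta^*,\qquad W=\sum_{j\ge0}T^jH(T^j)^\top .$$

*(iii) If $p\ge C\Lambda^4$, then RRM is stable and (i) also holds for $k=\infty$.*

*(iv) If $\sigma\ge1/M$, then $\Pr(|\mathcal R(\theta_k)-r|>c/\sqrt p)\ge1/2$ for every $k\ge1$ and every $r\in\mathbb R$.*

By Lemma 4.1, whenever $\|D\|\le1$ the condition $\Gamma<1$ is automatic and $\Lambda$ is absorbed into $C$. By (iv), no deterministic approximation can have an error of smaller order in $p$.

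The vector $m$ is the population fixed point of CMM with $\lambda$ replaced by $\tau$. Substituting $m=S\theta^*+SDS\theta^*+O(\|D\|^2)$, $W=H+O(\|D\|^2)$ and $\Gamma=O(\|D\|^2)$ into (6) returns the formula of their Theorem 5.1. Two effects are invisible at that order: the accumulation of old errors, described by $W$, and the creation of new errors by old ones, described by $1/(1-\Gamma)$.

The proof applies to any quadratic function $f$ with bounded coefficients. If $A$ is its quadratic part, the equivalent of $f(\theta_k)$ is $f(m_k)+\operatorname{Tr}[A\Omega_k]$. This covers the risk $\|(I-D)\theta_k-\theta^*\|_\Sigma^2$ on the distribution induced by $\theta_k$.

**Existence of the performative fixed point.** Formula (6) has a pole at $\Gamma=1$, that is, at $\varrho=1$. This alone does not imply that the chain diverges, since second moments can be dominated by rare trajectories. The next result, proved in Appendix C, shows that it does. Put
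$$\varepsilon_p=p^{-1/4}\ \text{ if $D$ is symmetric},\qquad \varepsilon_p=1/\log p\ \text{ otherwise}.$$

**Theorem 4.3 (Stability threshold).** *Let Assumption 3.1 hold.*

*(i) If $\log\varrho<-C\varepsilon_p$, then RRM is stable.*

*(ii) If $\log\varrho>C\varepsilon_p$, the features are Gaussian and $\sigma>0$, then almost surely every limit point of $k^{-1}\log\mathcal R(\theta_k)$ is within $C\varepsilon_p$ of $\log\varrho$. In particular, the risk diverges exponentially.*

*(iii) Let the features be Gaussian, with $\Sigma=I$, $\kappa=2$ and $\lambda=1$. For all large $p$ there is a matrix $D$, with norm bounded independently of $p$, such that $\log\varrho\ge c/\log p$ and RRM is stable.*

For example, take $\Sigma=I$ and $D=bI$, and put $u=1+\tau$. Then $\varrho=b^2(1+\kappa-2\kappa/u)/(u^2-\kappa)$. For $\kappa>1$ and small $\lambda$, we have $u\approx\kappa$. The mean $m_k$ then converges up to $|b|\approx\kappa$, while the chain already diverges at $|b|\approx\sqrt\kappa$.

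**Optimal regularization and optimally regularized risk.** Now let $\Sigma=I$, $\|\theta^*\|=1$, $\sigma>0$ and $\kappa>1$. Let $\mathcal R^*(D)$ be the infimum of (6) over all $\lambda>0$ with $\Gamma<1$, and put $R_0=\mathcal R^*(0)$. The next result concerns this deterministic problem, so $\kappa$ and $\lambda$ need not lie in $[1/M,M]$. It is proved in Appendix D.

**Theorem 4.4 (Optimal regularization – feedback of constant strength).**

*(i) If $0<b\le2\sigma^2$, then $\mathcal R^*(bI)<R_0$. If $\sigma^2<R_0$, and either $b<0$ or $b>2\sigma^2/(R_0^2-\sigma^4)$, then $\mathcal R^*(bI)>R_0$.*

*(ii) Let $\sigma\in[1/M,M]$, $\|D\|\le M$ and $\kappa\ge C$. Put $\bar b=\langle\theta^*,D\theta^*\rangle$ and $d_2=\|D\|_F^2/p$. The optimal penalty $\lambda^*(D)$ is unique, and*
$$\lambda^*(D)=\sigma^2+\frac{(1-2\sigma^2)\bar b+2d_2}{\kappa(1+\sigma^2)}+O(\kappa^{-2}),\qquad \mathcal R^*(D)=R_0+\frac{d_2-2\sigma^2\bar b}{\kappa^2(1+\sigma^2)^3}+O(\kappa^{-3}).$$

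We note three consequences.

- The terms in $\bar b$ agree with Theorem 5.2 of CMM, including the change of sign at $\sigma^2=1/2$.
- The term $d_2$ is new. It raises both the optimal penalty and the optimal risk, even if the feedback acts only on spurious features. It also shows that the bound $2\sigma^2$ in (i) is the largest one valid for all $\kappa$.
- The first-order conclusion can be reversed well inside $\|D\|<1$. For $\kappa=2$ and $\sigma=0.2$, feedback $bI$ helps when $0<b\le0.08$ and hurts when $b\ge0.29$.

## 5 Conclusions

We have determined the risk of ridge retraining at all times for feedback of constant strength, and the threshold at which retraining breaks down. Some limitations remain. The powers of $\Lambda$ and the window $p^{-1/4}$ are not optimized. For non-symmetric $D$ with $\|D\|>1$, transient growth can make $\Lambda$ depend on $p$, which weakens Theorem 4.2. Divergence is proved only for Gaussian features, and the penalty is optimized only for $\Sigma=I$.

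## A Proof of Lemma 4.1

The maps $\Phi$ and $\mathcal L$ preserve the semidefinite order, and $\mathcal LA\succeq T^\top AT$ for $A\succeq0$. Hence, for symmetric $A$,
$$\|\mathcal L^jA\|\le\|A\|\,\|\mathcal L^jI\|,\qquad \|T^j\|^2\le\|\mathcal L^jI\|. \tag{7}$$
By (2), $\Phi(I)\preceq S^2+\tau H=S$. So $\|\mathcal L^jI\|\le(\|S\|\|D\|^2)^j$, which gives $\Lambda\le C$ when $\|D\|\le1$.

Let $D\ne0$, let $r$ be the spectral radius of $T$, and put $\Gamma(z)=\sum_j\gamma_jz^{-j-1}$. Since $B=T^\top\Sigma^{-1}T$, we have $\gamma_j\asymp\|T^{j+1}\|_F^2/p$. In particular, $\gamma_0>0$ and $\gamma_j\ge cr^{2j+2}/p$. Thus $\Gamma(z)$ is infinite for $0<z\le r^2$, and it decreases continuously from $\infty$ to $0$ on $(r^2,\infty)$. So $\varrho>r^2$ is well defined, and $\varrho<1$ exactly when $\Gamma<1$.

For $z>r^2$, the matrix $Q_z=\sum_jz^{-j-1}B_j$ satisfies
$$\mathcal LQ_z=zQ_z-(1-\Gamma(z))B.$$
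Taking $z=\varrho$ gives $\|\mathcal L^jI\|\ge\varrho^j$, so $\Lambda<\infty$ forces $\varrho<1$. Conversely, if $\varrho<1$, take $z=(1+\varrho)/2$. Then $\mathcal LQ_z\preceq zQ_z$ and $\mathcal LI\preceq CB\preceq CQ_z$. Therefore $\|\mathcal L^jI\|\le Cz^{j-1}\|Q_z\|$ for $j\ge1$, and
$$\Lambda\le1+C\|Q_z\|^{1/2}/(1-\varrho).$$
If $D$ is symmetric, then $T$ is conjugate through $S^{1/2}$ to the symmetric matrix $S^{1/2}DS^{1/2}$. Hence
$$\|T^j\|^2\le C\varrho^j. \tag{8}$$
This gives $\|Q_z\|\le C/(1-\varrho)$ and the last claim. ∎

## B Proof of Theorem 4.2

We use two published inequalities.

- **Hanson–Wright** (Rudelson and Vershynin, 2013). For $z$ as in Assumption 3.1, a fixed matrix $K$ and $q\ge2$, we have $\|z^\top Kz-\operatorname{Tr}K\|_{L^q}\le C(\sqrt q\|K\|_F+q\|K\|)$.
- **Carbery–Wright** (2001). If $Q\neq0$ is a polynomial of degree at most 4 in a standard Gaussian vector, then $\Pr(|Q|\le y\|Q\|_{L^2})\le Cy^{1/4}$ for all $y>0$, with $C$ absolute.

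**One round.** We drop the round index. The leading terms in the next lemma are standard. We give a proof because we need these error bounds.

**Lemma B.1.** *Let $u,v$ be unit vectors, let $A$ be symmetric with $\|A\|\le1$, and let $q\ge2$. Then:*

*(a) $\|u^\top(P-\mathbb EP)v\|_{L^q}+\|v^\top(PAP-\mathbb E[PAP])v\|_{L^q}\le C\sqrt{q/p}$;*

*(b) $\|\mathbb EP-S\|\le C/p$;*

*(c) $\|\mathbb E[PAP]-\Phi(A)\|\le C/\sqrt p$.*

*Proof.* Let $\hat\Sigma=X^\top X/p$. In this proof $G_i$ denotes $G$ with the row $x_i$ removed, and $t_i=x_i^\top G_ix_i/p$. The Sherman–Morrison formula gives
$$G-G_i=-\frac{G_ix_ix_i^\top G_i}{p(1+t_i)},\qquad Gx_i=\frac{G_ix_i}{1+t_i}.$$

(a) Since $\|G_ix_i\|^2\le pt_i/\lambda$, we have
$$|u^\top(G-G_i)v|\le\frac{|x_i^\top G_iu|\,|x_i^\top G_iv|}{p},$$
$$|v^\top(GAG-G_iAG_i)v|\le\frac{2|x_i^\top G_iAG_iv|\,|x_i^\top G_iv|}{p}+\frac{(x_i^\top G_iv)^2}{\lambda p}.$$
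Given the other rows, both right sides have sub-exponential norm at most $C/p$. Let $F$ be $u^\top Gv$ or $v^\top GAGv$, and reveal the rows one at a time. The increments of the Doob martingale of $F$ then have conditional sub-exponential norm at most $C/p$. Bernstein's inequality for martingales gives $\Pr(|F-\mathbb EF|>s)\le2e^{-cp\min(s,s^2)}$. As $|F|\le C$, this tail is sub-Gaussian. Since $P=I-\lambda G$, (a) follows.

The same concentration holds with $G_1$ in place of $G$. It also holds for the normalized traces $p^{-1}\operatorname{Tr}[\Sigma G_1]$ and $p^{-1}\operatorname{Tr}[\Sigma G_1AG_1]$, which are weighted averages of quadratic forms. With Hanson–Wright, it follows that $t_1$ and $\psi_1:=x_1^\top G_1AG_1x_1/p$ are within $C/\sqrt p$ of their means in $L^4$. The two displays also show that removing a row changes $\mathbb EG$ and $\mathbb E[GAG]$ by $O(1/p)$ in operator norm.

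(b) Put $t=\mathbb Et_1$ and $F=(u^\top G_1x_1)(x_1^\top v)$. For fixed vectors $a,b$ and symmetric $K$,
$$\operatorname{Cov}\big((a^\top z)(b^\top z),\,z^\top Kz\big)=2a^\top Kb+\sum_j(\mathbb Ez_j^4-3)a_jb_jK_{jj}.$$
Thus $\operatorname{Cov}(F,t_1\mid G_1)=O(1/p)$. The conditional means of $F$ and $t_1$ each have variance $O(1/p)$, so $\operatorname{Cov}(F,t_1)=O(1/p)$. Expand $1/(1+t_1)$ to first order around $t$; the remainder is at most $(t_1-t)^2$. This gives, in operator norm,
$$I-\lambda\mathbb EG=\mathbb E[G\hat\Sigma]=\frac1\kappa\,\mathbb E\frac{G_1x_1x_1^\top}{1+t_1}=\frac{(\mathbb EG)\Sigma}{\kappa(1+t)}+O(1/p).$$
With $\tilde\tau=\lambda\kappa(1+t)\in[c,C]$, we obtain $\lambda\mathbb EG=\tilde\tau(\Sigma+\tilde\tau I)^{-1}+O(1/p)$. Substituting this into $t=p^{-1}\operatorname{Tr}[\Sigma\,\mathbb EG_1]$ yields
$$\lambda/\tilde\tau+p^{-1}\operatorname{Tr}[\Sigma(\Sigma+\tilde\tau I)^{-1}]=\kappa^{-1}+O(1/p).$$
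The left side has derivative at most $-\lambda/\tilde\tau^2$ in $\tilde\tau$. Hence $\tilde\tau=\tau+O(1/p)$, which proves (b).

(c) Put $\bar G=(I-S)/\lambda$, $U=\mathbb E[GAG]$ and $\psi=p^{-1}\operatorname{Tr}[\Sigma U]$. By Sherman–Morrison, and then by Cauchy–Schwarz to replace $t_1$ and $\psi_1$ with their means,
$$\mathbb E[GAG\hat\Sigma]=\frac1\kappa\,\mathbb E\Big[\frac{G_1AG_1x_1x_1^\top}{1+t_1}-\frac{\psi_1G_1x_1x_1^\top}{(1+t_1)^2}\Big]=\frac\lambda\tau U\Sigma-\frac{\kappa\lambda^2}{\tau^2}\psi\,\bar G\Sigma+O(p^{-1/2}).$$
Apply the identity $G=\bar G+G(\lambda\Sigma/\tau-\hat\Sigma)\bar G$ to the last factor of $GAG$. We get
$$U=\bar GA\bar G+\kappa\psi H+O(p^{-1/2}).$$
Taking $p^{-1}\operatorname{Tr}[\Sigma\,\cdot\,]$ and using $N\asymp n$ gives $\kappa\psi=\frac{\tau^2}{\lambda^2N}\operatorname{Tr}[AH]+O(p^{-1/2})$. Expanding $PAP=(I-\lambda G)A(I-\lambda G)$ proves (c). ∎

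For $f(\theta)=\theta^\top A\theta+2a^\top\theta+a_*$ with $A$ symmetric, put $|f|=\|A\|+\|a\|$. With $\beta=\theta^*+D\theta$, define
$$\mathcal Kf(\theta)=\beta^\top\Phi(A)\beta+2a^\top S\beta+a_*+\frac{\sigma^2}{N}\operatorname{Tr}[AH].$$
This is the transition operator of the Markov chain that moves from $\theta$ to
$$\mathcal N\Big(S\beta,\ \frac{\sigma^2+\tau^2\|\beta\|_H^2}{N}H\Big).$$
Since $\|\beta\|_H^2=\|S\beta\|^2_{\Sigma^{-1}}$, the mean and covariance of this chain obey (5). Therefore $\mathcal K^kf(\theta_0)=f(m_k)+\operatorname{Tr}[A\Omega_k]$.

**Lemma B.2.** *Let $\theta'$ be one step of (1) from an arbitrary $\theta\in\mathbb R^p$. For $2\le q\le p$,*
$$\|f(\theta')-\mathcal Kf(\theta)\|_{L^q}\le C\sqrt{q/p}\;|f|\,(1+\|\theta\|^2).$$

*Proof.* Write $f(\theta')=f(P\beta)+2(AP\beta+a)^\top\xi+\xi^\top A\xi$. Lemma B.1 compares $f(P\beta)$ with the first three terms of $\mathcal Kf(\theta)$. Given $X$, the Gaussian vector $\xi$ has covariance of norm at most $C/p$, so the middle term satisfies the stated bound.

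By Hanson–Wright, $\xi^\top A\xi$ is within $C\|A\|\sqrt{q/p}$ in $L^q$ of $\frac{\sigma^2}{p\lambda}\operatorname{Tr}[A(P-P^2)]$. Expand this trace in an eigenbasis of $A$. By Lemma B.1, it is within the same distance of
$$\frac{\sigma^2}{p\lambda}\operatorname{Tr}[A(S-\Phi(I))]=\frac{\sigma^2}{N}\operatorname{Tr}[AH],$$
where the equality follows from (2). ∎

**All rounds.** We propagate the test function backward in time, which makes the errors summable. Let $|f|\le1$, and let $f_j=\mathcal K^jf$ have coefficients $A_j,a_j$. Then
$$A_{j+1}=\mathcal LA_j,\qquad a_{j+1}=T^\top a_j+D^\top\Phi(A_j)\theta^*. \tag{9}$$
By (7), $\sum_j\|A_j\|\le\Lambda^2$ and $\sum_j\|T^j\|\le\Lambda$. Hence $\sum_j|f_j|\le C\Lambda^3$. The definition of $\mathcal K$ also gives
$$|f_{j+1}(\theta_0)-f_j(\theta_0)|\le C|f_j|. \tag{10}$$

Put $\mu_i=\big\|1+\|\theta_i\|^2\big\|_{L^q}$. We have the exact identity
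$$f(\theta_k)-f_k(\theta_0)=\sum_{j=0}^{k-1}\big[f_j(\theta_{k-j})-\mathcal Kf_j(\theta_{k-j-1})\big].$$
Apply Lemma B.2 to each term, conditionally on $\theta_{k-j-1}$. For some constant $C_0\ge1$,
$$\|f(\theta_k)-f_k(\theta_0)\|_{L^q}\le C_0\Lambda^3\sqrt{q/p}\,\max_{i<k}\mu_i. \tag{11}$$
Suppose $2\le q\le p/(2C_0\Lambda^3)^2$. Taking $f=1+\|\cdot\|^2$ in (10) and (11) gives $\mu_k\le C\Lambda^3+\frac12\max_{i<k}\mu_i$. By induction, $\sup_k\mu_k\le C\Lambda^3$.

So for every $f$ with $|f|\le1$, the right side of (11) is at most $C_1\Lambda^6\sqrt{q/p}$, where we may take $C_1\ge2C_0$. Choose $q=p\delta^2/(eC_1\Lambda^6)^2$. If $q\ge2$, Markov's inequality gives $\Pr(|f(\theta_k)-f_k(\theta_0)|>\delta)\le e^{-q}$. If $q<2$, then $8e^{-q}>1$. Taking $f=\mathcal R/C$ proves (i).

**The limit.** The matrix $Y=\sum_j\mathcal L^jI$ satisfies $I\preceq Y\preceq\Lambda^2I$ and
$$\mathcal LY=Y-I\preceq(1-\Lambda^{-2})Y.$$
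Hence $\|\mathcal L^jI\|\le\Lambda^2e^{-j/\Lambda^2}$, and (7) and (9) give $|f_j|\le C\Lambda^5e^{-j/(2\Lambda^2)}$. Summing (10) over $j\ge k$ proves the rate in (ii). It also shows that $m_k$ and $\Omega_k$ converge.

By (5), their limits are $(I-T)^{-1}S\theta^*=m$ and $\alpha W$, where
$$N\alpha=\sigma^2+\tau^2\|m\|_{\Sigma^{-1}}^2+\alpha\tau^2\operatorname{Tr}[BW].$$
Since $\tau^2\operatorname{Tr}[BW]=N\Gamma$, we obtain (6).

**Concluding the argument.** We use the usual criterion for random affine recursions (cf. Brandt, 1986):

$(\ast)$ *If $\mathbb E\|P_kD\cdots P_1Dv\|$ decays geometrically for every $v$, then RRM is stable.*

Indeed, the series $\sum_{j\ge1}P_1D\cdots P_{j-1}D(P_j\theta^*+\xi_j)$ then converges in $L^1$. By time reversal, $\theta_k$ has the law of its $k$th partial sum plus the vanishing term $P_1D\cdots P_kD\theta_0$. The law of the series is stationary, and it is the limit from every starting point.

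If $p\ge C\Lambda^4$, Lemma B.1(c) gives
$$\mathbb E[D^\top PYPD]\preceq Y-\tfrac12I\preceq\big(1-\tfrac1{2\Lambda^2}\big)Y,$$
so $(\ast)$ applies. The bound in (i) passes to $k=\infty$ by the portmanteau theorem. This proves (iii).

For (iv), condition on $X_k$ and $\theta_{k-1}$, and let $K$ be the conditional covariance of $\xi_k$. Then $\mathcal R(\theta_k)-r$ is a quadratic polynomial in a Gaussian vector, with variance at least
$$2\|\Sigma^{1/2}K\Sigma^{1/2}\|_F^2\ge2(\operatorname{Tr}[\Sigma K])^2/p .$$
By the proof of Lemma B.2, $\operatorname{Tr}[\Sigma K]\ge c$ with probability at least $3/4$. On that event, Carbery–Wright bounds the conditional probability of $|\mathcal R(\theta_k)-r|\le c'/\sqrt p$ by $1/4$, for a small constant $c'$. ∎

## C Proof of Theorem 4.3

**Small-ball estimate.** We first show that one Gaussian round spreads some mass into every direction.

**Lemma C.1.** *Let the features be Gaussian, let $Y\succeq0$ be nonzero, and let $\|\beta\|=1$. For $a\in\{0,\mathbb EP\beta\}$ and $x\in(0,1)$,*
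$$\Pr\big(\|P\beta-a\|_Y^2\le x\operatorname{Tr}Y/p\big)\le Cx^{1/32}.$$
*In particular, $\mathbb E\|(P-\mathbb EP)\beta\|_Y^2\ge c\operatorname{Tr}Y/p$.*

*Proof.* Put
$$\Pi=I-\beta\beta^\top,\quad Z=X\Pi/\sqrt p,\quad g=X\beta/\sqrt p,\quad R=(ZZ^\top+\lambda I)^{-1},\quad \omega=g^\top Rg,\quad d=\beta-a .$$
Since $XX^\top/p=ZZ^\top+gg^\top$, Sherman–Morrison gives
$$F:=(1+\omega)(P\beta-a)=\omega d+Z^\top Rg-a .$$
Given $Z$, we have $g\sim\mathcal N(Z\phi,\varsigma^2I/p)$, where $\|\phi\|\le C$ and $\varsigma^2=1/(\beta^\top\Sigma^{-1}\beta)\asymp1$.

Let $L=1+\|Z\|^2$, so that $R\succeq(c/L)I$. For a random vector $U$, write $\mathsf v(U)=\mathbb E\big[\|U-\mathbb E[U\mid Z]\|_Y^2\mid Z\big]$. The linear and quadratic parts of $F$ in the centered Gaussian $g-Z\phi$ are uncorrelated. Hence
$$\mathsf v(F)\ge2\varsigma^4\|d\|_Y^2\operatorname{Tr}R^2/p^2\ge c\|d\|_Y^2/(pL^2).$$
Next, $\operatorname{Var}(\omega\mid Z)\le C/p$, because $\|R\|,\|RZ\|\le C$. Therefore
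$$\frac{c\operatorname{Tr}[ZYZ^\top]}{pL^2}\le\mathsf v(Z^\top Rg)\le2\mathsf v(F)+\frac{C\|d\|_Y^2}{p}\le CL^2\,\mathsf v(F).$$
Thus $\mathsf v(F)\ge c\Theta/(pL^4)$, where $\Theta=\|d\|_Y^2+\operatorname{Tr}[ZYZ^\top]$.

For both choices of $a$ we have $\|d\|\le1$ and $d^\top\beta\ge c$. For $a=\mathbb EP\beta$, this follows from Jensen's inequality: $d^\top\beta=\lambda\,\mathbb E\beta^\top G\beta\ge\lambda/(\lambda+M/\kappa)$. Hence $dd^\top+\Pi\succeq cI$, and
$$\mathbb E\Theta\ge c\operatorname{Tr}[Y(dd^\top+\Pi)]\ge c\operatorname{Tr}Y .$$
Apply Carbery–Wright to $\|F\|_Y^2$ given $Z$, and to $\Theta$. Apply Markov's inequality to $L$ and $1+\omega$, whose means are at most $C$. Outside an event of probability $Cy^{1/4}$,
$$\|F\|_Y^2\ge y\,\mathsf v(F),\qquad \Theta\ge y\,\mathbb E\Theta,\qquad L\le1/y,\qquad 1+\omega\le1/y .$$
These inequalities give $\|P\beta-a\|_Y^2\ge cy^8\operatorname{Tr}Y/p$. ∎

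**Growth of the homogeneous chain.** Let $v_k=P_kDv_{k-1}$, and write $\varepsilon=\varepsilon_p$.

**Lemma C.2.** *Let $D\ne0$ and $\varrho\le1$.*

*(a) $\mathbb E\|v_k\|^2\le Ke^{C\varepsilon k}\|v_0\|^2$, with $K$ independent of $k$ and $v_0$.*

*(b) If $\varrho=1$, the features are Gaussian and $Dv_0\ne0$, then $\liminf_kk^{-1}\log\|v_k\|^2\ge-C\varepsilon$ almost surely.*

*Proof.* The natural Lyapunov function is $V(v)=v^\top Yv$ with $Y=\sum_jB_j$. Here $\operatorname{Tr}Y\asymp p\Gamma\le p$. For non-normal $D$ the norm of $Y$ can be of order $p$, and then $V$ does not concentrate. We split $V$ into a head, which concentrates, and a tail, which we control through its trace.

*Step 1: the splitting.* Take $J=\lceil p^{1/4}\rceil$ if $D$ is symmetric, and $J=\lceil c\log p\rceil$ otherwise. With $\omega_j=(1-j/J)_+$, put
$$Y_h=\sum_j\omega_jB_j,\qquad Y_t=Y-Y_h,\qquad \bar\gamma=\sum_j(1-\omega_j)\gamma_j .$$
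Then $1/J\le C\varepsilon$ and $\operatorname{Tr}Y_t\asymp p\bar\gamma$. Also $\|Y_h\|\le Cp^{1/4}$. This follows from (8) in the symmetric case, and from $\|T^j\|\le M^j$ otherwise, once $c$ is small.

Let $h,t,b$ be the quadratic forms of $Y_h,Y_t,B$. Then $V=h+t$, $b\le h$ and $b(v)\asymp\|Dv\|^2$. Define
$$\ell(v)=\bar\gamma\,b(v)/V(v)\in[0,1].$$
If $V(v)=0$, the next iterate is zero and we set $\ell(v)=0$.

*Step 2: one round.* By homogeneity, take $V(v)=1$. Put $v'=PDv$, and write $h,t,b,\ell$ for the values at $v$. Shifting the index $j$ gives
$$h(Tv)=h-b+e,\qquad t(Tv)=t-e,\qquad e=\frac1J\sum_{j=1}^Jv^\top B_jv\le\frac1J .$$
By Lemma B.1(a) and (c), $h(v')$ is within $Cp^{-1/4}$ in $L^4$ of $h(Tv)+(\Gamma-\bar\gamma)b$.

For the tail, write $Y_t^{1/2}v'=y+\zeta$, where $y$ is the mean. Since $\|Y_t\|\le Cp$, Lemma B.1(b) gives $\|y-Y_t^{1/2}Tv\|\le Cp^{-1/2}$. Lemma B.1(a), applied in an eigenbasis of $Y_t$, gives
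$$\big\|\|\zeta\|^2\big\|_{L^4}\le Cb\operatorname{Tr}Y_t/p\le C\ell .$$
With $\eta=2y^\top\zeta+\|\zeta\|^2$, we conclude that
$$h(v')=h-\ell-(1-\Gamma)b+E_1,\qquad t(v')=t+\eta+E_2, \tag{12}$$
$$\|E_1\|_{L^4}+\|E_2\|_{L^4}\le C\varepsilon,\qquad 0\le\mathbb E\eta\le C\ell,\qquad \|\eta\|_{L^4}\le C\sqrt\ell .$$
For Gaussian features, Lemma C.1 also gives $\mathbb E\eta\ge c\ell$.

Put $V_s=h+st$, and fix a sufficiently small constant $s\in(0,1)$. The forms $V_s$, $V$ and $V_{1/s}$ are comparable. By (12) and homogeneity, for every $v$,
$$\mathbb EV_s(v')\le(1+C\varepsilon)V_s(v)-\tfrac12\ell(v)V(v). \tag{13}$$
Since $\|v_{k+1}\|^2\le\|Dv_k\|^2\le CV_s(v_k)$, this proves (a).

From now on we assume the hypotheses of (b), so $\Gamma=1$. For small $s$, (12) also gives
$$\mathbb EV_s(v')^2\le(1+C\varepsilon)V_s(v)^2,\qquad \mathbb EV_{1/s}(v')\ge(1-C\varepsilon)V_{1/s}(v). \tag{14}$$
The second inequality uses $\mathbb E\eta/s\ge\ell$. For the first, note that $\ell\le V_s$ and $s\le V_s$ when $V=1$. Hence
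$$\mathbb E(V_s-\ell+s\eta)^2\le V_s^2-V_s\ell+CsV_s\ell\le V_s^2 .$$

*Step 3: the logarithmic loss in one round is $O(\ell+\varepsilon)$.* Again take $V(v)=1$, and put $V'=V(v')$. Lemma C.1 gives $\Pr(V'\le x)\le C(x/b)^{1/32}$.

We also have $V(Tv)=1-b$, and $\mathbb E\|v'-Tv\|_Y^2\le Cb$ by Lemma B.1(a) and (b). Chebyshev's inequality gives $\Pr(V'\le1/4)\le Cb$. Use this bound when $b\le\sqrt x$, and the previous one otherwise. For $x\le1/4$ we get
$$\Pr(V'\le x)\le Cx^{1/64}.$$
Since also $\mathbb EV'\le C$, it follows that $V'>0$ almost surely and $\|\log V'\|_{L^2}\le C$.

For all $x>0$ we have $\log x\ge(x-1)-4(x-1)^2(1+|\log x|)$. By Cauchy–Schwarz and (12),
$$\mathbb E\log V'\ge\mathbb E(V'-1)-C\|V'-1\|_{L^4}^2\ge-C(\ell+\varepsilon).$$
The strong law for martingales with increments bounded in $L^2$ now gives, almost surely,
$$\liminf_k\frac1k\log V(v_k)\ge-C\varepsilon-C\limsup_k\frac1k\sum_{i<k}\ell(v_i). \tag{15}$$

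*Step 4: the time average of $\ell$ is $O(\varepsilon)$.* Let $k_0=\lfloor c/\varepsilon\rfloor\ge1$. Here $c$ is so small that $(1+C\varepsilon)^{k_0}\le2$ and $(1-C\varepsilon)^{k_0}\ge1/2$ for the constants in (13) and (14). Normalize $V_{1/s}(v_0)=1$, and let
$$\nu=\min\big(k_0,\ \inf\{k:V_{1/s}(v_k)\le1/4\}\big).$$
Optional stopping in (14) gives $\mathbb EV_{1/s}(v_\nu)\ge1/2$ and $\mathbb EV_{1/s}(v_\nu)^2\le C$. By the Paley–Zygmund inequality, $V_{1/s}(v_\nu)>1/4$ with probability at least $c$. On that event $\nu=k_0$. Hence $\mathbb E\nu\ge c/\varepsilon$.

Summing (13) gives $\mathbb E\sum_{i<k_0}\ell(v_i)V(v_i)\le C$, and $V(v_i)\ge s/4$ for $i<\nu$. So there is a constant $C'$ such that, from every starting point with $V>0$,
$$\mathbb E\sum_{i<\nu}\big(\ell(v_i)-C'\varepsilon\big)\le0 .$$
Restart the construction at time $\nu$, and repeat. This divides time into blocks of length between $1$ and $k_0$. The block sums are bounded and have nonpositive conditional means. The martingale strong law gives $\limsup_kk^{-1}\sum_{i<k}\ell(v_i)\le C'\varepsilon$. Together with (15) and $V(v)\le\|Y\|\|v\|^2$, this proves (b). ∎

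**Proof of (i) and (ii).** The case $D=0$ is trivial. Replacing $D$ by $D/\sqrt z$ divides $\varrho$ by $z$. Take $z=\max(\varrho,1/2)$ and apply Lemma C.2 to $D/\sqrt z$, with $2M$ in place of $M$. For the original $D$, this gives
$$\mathbb E\|v_k\|^2\le K(ze^{C\varepsilon})^k\|v_0\|^2 .$$
Part (i) follows from $(\ast)$.

In case (ii), $z=\varrho>1$. Unrolling (1) gives $\mathbb E\|\theta_k\|^2\le K'(k+1)^2(\varrho e^{C\varepsilon})^k$, with $K'$ independent of $k$. Markov's inequality and the Borel–Cantelli lemma give the upper bound on the limit points.

For the lower bound, fix $v_0$ with $\|Dv_0\|=1$. By Lemma C.2(b), almost surely
$$\liminf_kk^{-1}\log\|v_k\|^2\ge\log\varrho-C\varepsilon .$$
Given all the designs, $\theta_k$ is Gaussian. Moreover,
$$P_1-P_1^2\succeq(1-\|P_1\|)P_1^2\succeq(1-\|P_1\|)v_1v_1^\top .$$
So the contribution of $\xi_1$ alone makes the conditional covariance of $\theta_k$ at least $\alpha v_kv_k^\top$, where $\alpha>0$ does not depend on $k$. Projecting on $v_k$ gives
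$$\Pr\big(\|\theta_k-\theta^*\|\le k^{-2}\|v_k\|\ \big|\ X_1,X_2,\dots\big)\le k^{-2}/\sqrt\alpha .$$
The Borel–Cantelli lemma finishes the proof of (ii).

**Proof of (iii).** Put $s=1/(1+\tau)$ and $\nu^2=\tau^2s^2/N\asymp1/p$. Let $L=\lfloor\alpha\log p\rfloor$ for a small constant $\alpha>0$, and take
$$D=\frac ts\sum_{i=1}^Le_{i+1}e_i^\top,\qquad\text{so that}\qquad \Gamma=\nu^2\sum_{j=1}^L(L+1-j)\,t^{2j}.$$
Choose $t>0$ with $\Gamma=6/5$. Then $t\to e^{1/(2\alpha)}$ as $p\to\infty$, so $\|D\|$ is bounded. Since $\gamma_j=0$ for $j\ge L$, we have $\varrho\ge(6/5)^{1/L}$, as required.

To prove stability, put $\zeta_k=(P_k-S)Dv_{k-1}$ and $a_k=\mathbb E\|Tv_k\|$. By Lemma B.1, each coordinate of $\zeta_k$ has conditional second moment at most $C\nu^2\|Tv_{k-1}\|^2$, with $C$ independent of $t$.

For the first coordinate we need the sharp constant. The vector $\beta=Dv_{k-1}$ is orthogonal to $e_1$. By rotation invariance, the projection of $\zeta_k$ on $\beta^\perp$ is conditionally spherically symmetric. By Lemma B.1, its mean square length is at most $(1+o(1))p\nu^2\|Tv_{k-1}\|^2$. Hence
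$$\mathbb E|e_1^\top\zeta_k|\le\big(\sqrt{2/\pi}+o(1)\big)\nu\,a_{k-1}.$$
Since $T^{L+1}=0$, we have $Tv_k=\sum_{j=1}^LT^j\zeta_{k+1-j}$ for $k\ge L$. Also, $\|T^j\zeta\|$ equals $t^j$ times the norm of the first $L+1-j$ coordinates of $\zeta$. Therefore
$$a_k\le\nu t^L\Big(\sqrt{2/\pi}+o(1)+C\sum_{i\ge1}t^{-i}\sqrt{i+1}\Big)\max_{1\le j\le L}a_{k-j}.$$
Now $\nu t^L\le\sqrt{6/5}$ and $12/(5\pi)<1$. For small $\alpha$ and large $p$, the prefactor is thus less than one. So $a_k$ decays geometrically. Since $\|v_{k+1}\|\le\|Tv_k\|/s$, criterion $(\ast)$ applies. ∎

## D Proof of Theorem 4.4

Put $u=1+\tau$. The equation for $\tau$ reads $\lambda=(u-1)(u-\kappa)/(\kappa u)$, which maps $u\in(\kappa,\infty)$ bijectively onto $\lambda\in(0,\infty)$. Let $\varphi=p^{-1}\sum_{j\ge1}u^{-2j}\|D^j\|_F^2$. Then $m=(uI-D)^{-1}\theta^*$, and
$$\Gamma=\frac{\kappa(u-1)^2\varphi}{u^2-\kappa},\qquad \mathcal R_{\rm eq}^{(\infty)}=\|m-\theta^*\|^2+\frac{\kappa(1+\varphi)\big(\sigma^2+(u-1)^2\|m\|^2\big)}{u^2-\kappa-\kappa(u-1)^2\varphi}. \tag{16}$$

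**Proof of (i).** Let $D=bI$. Put $y=u-b$ and
$$\Delta=u^2-\kappa-b^2\Big(1+\kappa-\frac{2\kappa}u\Big)=\frac{(u^2-\kappa)(u^2-b^2)-\kappa(u-1)^2b^2}{u^2}.$$
We have $\varphi=b^2/(u^2-b^2)$ if $|b|<u$, and $\varphi=\infty$ otherwise. So $\Gamma<1$ exactly when $\Delta>0$. In that case
$$\mathcal R_{\rm eq}^{(\infty)}=\Big(1-\frac1y\Big)^2+\frac{\kappa\sigma^2y^2+\kappa(u-1)^2}{y^2\Delta}.$$
Let $u_0$ correspond to $\lambda=\sigma^2$, so that $\kappa\sigma^2u_0=(u_0-1)(u_0-\kappa)$. Put $r_0=1-1/u_0$ and $x=y/u_0-1$. Then
$$\mathcal R_{\rm eq}^{(\infty)}-r_0=\frac{u_0x^2}{y^2}+\frac{E}{y^2\Delta},\qquad E:=\kappa\sigma^2y^2+\kappa(u-1)^2-(u_0-1)\Delta. \tag{17}$$
Substitute $u=u_0(1+x)+b$ in all terms of $E$ except the one containing $1/u$, and use the equation for $u_0$. This gives the identity
$$\frac{E}{\kappa u_0}=x^2+2xb\Big(\frac1{u_0}-\sigma^2\Big)+b^2\Big(1-\frac{2r_0}u\Big)-2b\sigma^2. \tag{18}$$
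For $b=0$, (17) and (18) recover the known values $\lambda^*(0)=\sigma^2$ and $R_0=r_0$.

If $0<b\le2\sigma^2$, choose $u=u_0+b$. Then $x=0$, and (18) gives $E<0$. By the definition of $E$, this forces $\Delta>0$. So this penalty is admissible, and by (17) its risk is below $R_0$.

For the converse, minimize (18) over $x$ and use $u>\kappa$. Since $R_0/\kappa=(\sigma^2+R_0)/u_0$, we obtain
$$\frac E{\kappa u_0}\ge b^2\Big(1-\frac{2R_0}\kappa-\Big(\frac1{u_0}-\sigma^2\Big)^2\Big)-2b\sigma^2=b^2(R_0^2-\sigma^4)-2b\sigma^2 .$$
Under the stated conditions, the right side is a positive number that does not depend on $u$. By (17), the risk exceeds $R_0$ by a fixed amount on each bounded set of admissible $u$. It also tends to $1>R_0$ as $u\to\infty$. Hence $\mathcal R^*(bI)>R_0$.

**Proof of (ii).** Put $\epsilon=1/\kappa$ and $a=1+\sigma^2$. We now use the variables $x=\kappa/u\in(0,1)$ and $s=1/u=\epsilon x$. Uniformly over $\|D\|\le M$,
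$$\langle m,\theta^*\rangle=s+\bar bs^2+O(s^3),\qquad \|m\|^2=s^2\big(1+2\bar bs+O(s^2)\big),\qquad \varphi=d_2s^2+O(s^4).$$
In particular $\Gamma=O(\epsilon)$, so every $\lambda>0$ is admissible. Substituting in (16) gives
$$\kappa\big(\mathcal R_{\rm eq}^{(\infty)}-1\big)=ax^2-2x+\epsilon g_D(x)+O(\epsilon^2),$$
$$g_D(x)=(1-2\bar b)x^2+2(\bar b-1)x^3+a(1+d_2)x^4 .$$
By the power series for $m$ and $\varphi$, the left side extends to an analytic function of $(x,\epsilon)$ that is bounded by $C$ on $\{|x|<2,\ |\epsilon|<c\}$. Cauchy's estimates show that the remainder is also $O(\epsilon^2)$ in $C^2[0,1]$.

For small $\epsilon$, the function is therefore strongly convex in $x$. Its minimizer and its minimum value are
$$x^*=\frac1a-\frac{\epsilon\,g_D'(1/a)}{2a}+O(\epsilon^2)\in(0,1),\qquad -\frac1a+\epsilon\,g_D(1/a)+O(\epsilon^2).$$
Direct evaluation gives
$$(g_D-g_0)(1/a)=\frac{d_2-2\sigma^2\bar b}{a^3},\qquad (g_D-g_0)'(1/a)=\frac{2\big((1-2\sigma^2)\bar b+2d_2\big)}{a^2}.$$
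The first identity gives the expansion of $\mathcal R^*(D)-R_0$. Finally, $\lambda=(1-\epsilon x)(1-x)/x$ has derivative $-a^2+O(\epsilon)$ at $x=1/a+O(\epsilon)$. Together with $\lambda^*(0)=\sigma^2$, the second identity gives the expansion of $\lambda^*(D)$. ∎
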